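\documentclass[preprint,amsmath,amssymb,aps]{revtex4-1}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Finite-size error law of the memory-free dynamics for the TAP equations,\\ and an instability inside the de Almeida--Thouless region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the memory-free algorithm of \c{C}akmak and Opper for the Thouless--Anderson--Palmer (TAP) equations of $N$ Ising spins with rotation invariant couplings in a constant field. We assume the strict de Almeida--Thouless (AT) criterion and mild regularity and nondegeneracy conditions. We prove that for times $t=O(\ln N)$ with $\rho^{2t}\le N^{1-c}$, $c>0$, the mean squared error is $N^{o(1)}(\mu^t+\rho^{2t}/N)$. Here $\mu<1$ is the known thermodynamic rate, and $\rho$ is the spectral radius of an explicit $2\times2$ matrix which the AT criterion does not control. With high probability, the algorithm converges at fixed large $N$ if $\rho<1$, and it is repelled by the solution it first approaches if $\rho>1$. Near the critical point of the Sherrington--Kirkpatrick model the instability sets in at $h^2\sim4(1-\beta)^3$, where $\mu$ tends to zero. A rank-two correction restores convergence, at a rate arbitrarily close to $\mu$.
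\end{abstract}

\maketitle

\section{Introduction}

Algorithms for the TAP equations \cite{TAP,PP} are usually analyzed by sending the number $N$ of spins to infinity before the number $t$ of iterations. In practice the order is reversed: the coupling matrix is given, and the iteration runs until it stops moving. It is natural to ask how much of the theory survives this exchange.

For rotation invariant couplings, \c{C}akmak and Opper \cite{CO} constructed a memory-free iteration. It is a relative of vector approximate message passing (VAMP) \cite{MP,VAMP,Tak} whose coefficients are fixed in advance. In the thermodynamic limit its squared error decays like $\mu^t$, where $\mu<1$ is equivalent to the AT criterion \cite{AT}. For the Sherrington--Kirkpatrick (SK) model this is faster than Bolthausen's iteration \cite{Bolt}. Some simulations in \cite{CO} follow the predicted decay down to machine precision. Others, still inside the AT region, depart from it in a way that depends on the realization. These finite-size effects were left there as an open problem.

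Later work supports the thermodynamic picture. At high temperature, and with $N\to\infty$ taken first, the analysis is rigorous \cite{FW} and the iterates approach the true magnetizations \cite{FLS}. The description at fixed $t$ extends to signed Hadamard matrices \cite{DLS}. A linearization around the fixed point, based on a freeness heuristic, again gives $\mu$ \cite{OC}, and the microscopic instability of VAMP has been identified with the AT instability \cite{TK}. Concentration bounds for VAMP cover about $\ln N/\ln\ln N$ iterations \cite{CR}. For spiked Gaussian matrices there are approximations with additive errors over much longer times \cite{LW}, and convergence at fixed $N$ for strong signals \cite{CFM}. These results do not determine the error of the memory-free dynamics after order $\ln N$ steps.

In this paper we determine its exponent, under Assumptions~\ref{A1} and~\ref{A2} below. We prove matching upper and lower bounds of the form $N^{o(1)}(\mu^t+\rho^{2t}/N)$. The new parameter $\rho$ involves the second derivative of the R-transform, which does not enter the thermodynamic dynamics. If $\rho^2\le\mu$, the prediction of \cite{CO} for successive iterates holds with vanishing \emph{relative} error at all logarithmic times. If $\rho^2>\mu$, it fails after an explicit crossover time. If $\rho>1$, the algorithm stops improving at an explicit power of $N$ and then moves away from the solution. Thus neither the rate nor the convergence criterion of \cite{CO} can be made uniform in time, even for the SK model with $\beta<1$. This is consistent with the results of \cite{CO}, in which $N\to\infty$ comes first.

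Related instabilities are known in other settings. Message passing can be unstable for matrices with nonzero mean \cite{CKZ}, and unstable Jacobian eigenvalues of VAMP have been reported for ill-conditioned matrices \cite{Akr}. The naive TAP iteration can have a positive fraction of unstable eigenvalues \cite{GIK}. Mean field theories of recurrent networks obtain outlying eigenvalues from a small stability matrix \cite{MO}. Our proofs start from Bolthausen's conditioning method, in its version for Haar matrices \cite{VAMP,Tak,Lu}. We combine it with a triangular form of the Jacobian, a projected orbit, and an anti-concentration argument for the initial condition.

The paper is organized as follows. Sections~II and~III recall the model and the algorithm. Section~IV states the error law, and Section~V treats the limit $t\to\infty$ at fixed $N$. Section~VI gives the corrected algorithm. Section~VII applies the results to the SK and random orthogonal models, and Section~VIII lists open questions. All proofs are in the Appendix.

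\section{Ising models and TAP equations}

The spins $s\in\{-1,1\}^N$ have Gibbs weight $\exp(\frac12s^\top Js+h\sum_is_i)$ with $h\ne0$. The couplings are $J=O^\top DO$, where $O$ is Haar orthogonal and $D$ is diagonal. Let $\nu$ be the limiting spectral distribution of $D$, and put
\[
G(z)=\int\frac{\nu(dx)}{z-x},\qquad R(\omega)=G^{-1}(\omega)-\frac1\omega .
\]
The TAP equations read
\begin{subequations}\label{tap}
\begin{gather}
m=\tanh(h+\gamma),\qquad \gamma=Jm-Rm,\label{tapm}\\
q=\EE\tanh^2(h+\xi),\qquad \xi\sim\mathcal N(0,\sigma^2),\qquad \sigma^2=qR'.\label{tapq}
\end{gather}
\end{subequations}
Here $R,R',R''$ are evaluated at $\chi=1-q$, and scalar functions act entrywise. We fix a solution of \eqref{tapq} and define
\[
\lambda=R+\frac1\chi,\qquad A=\frac1\chi(\lambda I-J)^{-1}-I,\qquad f(x)=\frac1\chi\tanh(h+x)-x .
\]
Let $a_j$ be the moments of the limiting spectral distribution of $A$. Differentiating $G(R(\omega)+1/\omega)=\omega$ twice gives
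\begin{equation}\label{moments}
a_1=0,\qquad a_2=\frac{\chi^2R'}{1-\chi^2R'},\qquad a_3=3a_2^2+a_2^3+\tfrac12\chi^3R''(1+a_2)^3 .
\end{equation}
By \eqref{tapq} and Gaussian integration by parts,
\begin{equation}\label{stein}
\EE f'(\xi)=0,\qquad \tilde\sigma^2\doteq\EE f(\xi)^2=\frac q{\chi^2}-\sigma^2=\frac{\sigma^2}{a_2}.
\end{equation}

\begin{assumption}\label{A1}
$D$ is deterministic and bounded uniformly in $N$, $\nu$ is not a point mass, and $\limsup_N\max_iD_{ii}<\lambda$. We have $N^{-1}{\rm tr}A^j=a_j+O(N^{-1/2})$ for $j=1,2,3$. The number $R$ is neither an eigenvalue of $D$ nor an atom of $\nu$.
\end{assumption}

By conditioning, the results also apply to a random $D$ which is independent of $O$ and meets these conditions, with fixed constants, with probability tending to one.

Throughout, $\langle u,v\rangle=u^\top v/N$ and $\|v\|^2=\langle v,v\rangle$. Unit vectors in $\RR^N$ refer to this norm. We write $|v|$ for the Euclidean norm, and matrices carry the operator norm. ``W.h.p.'' means with probability tending to one as $N\to\infty$, and a random $o(1)$ tends to zero in probability.

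\section{The memory-free dynamics}

The algorithm of \cite{CO} is
\begin{equation}\label{dyn}
\gamma(t+1)=\Phi(\gamma(t)),\qquad \Phi(\gamma)\doteq Af(\gamma),
\end{equation}
where $\gamma(0)\sim\mathcal N(0,\sigma^2I)$ is independent of $J$. Its fixed points are the solutions of \eqref{tapm}.

Let $\psi(y)=a_2\EE(f(\xi)-f(\xi'))^2$, where $\xi,\xi'$ are centered and jointly Gaussian, with variances $\sigma^2$ and $\EE(\xi-\xi')^2=y$. According to \cite{CO}, for fixed $t$ the quantity $\|\gamma(t+1)-\gamma(t)\|^2$ tends to $\Delta_t$, where
\[
\Delta_0=2\sigma^2,\qquad \Delta_{t+1}=\psi(\Delta_t).
\]
Gaussian interpolation gives $\psi'(y)=a_2\EE f'(\xi)f'(\xi')$ and shows that $\psi''$ is bounded. Hence
\begin{equation}\label{psi}
\psi(y)\le\mu y,\qquad \psi(y)=\mu y+O(y^2),\qquad \mu\doteq a_2\EE f'(\xi)^2=1-\frac{1-\eta R'}{1-\chi^2R'},
\end{equation}
with $\eta=\EE\cosh^{-4}(h+\xi)$. The AT criterion $\eta R'<1$ is the condition $\mu<1$. Under it, $\Delta_t/\mu^t$ stays between two positive constants.

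\section{Dynamics on the logarithmic time scale}

The finite-size behavior is governed by the matrix
\begin{equation}\label{M}
M\doteq\begin{pmatrix}0&\sqrt{a_2}\\ \sqrt{a_2}&a_3/a_2\end{pmatrix}
\EE\left[f'(\xi)\begin{pmatrix}f(\xi)^2/\tilde\sigma^2&\xi f(\xi)/(\sigma\tilde\sigma)\\ \xi f(\xi)/(\sigma\tilde\sigma)&\xi^2/\sigma^2\end{pmatrix}\right].
\end{equation}
We call the two factors $M_A$ and $M_E$, and we write $\rho$ for the spectral radius of $M$.

\begin{assumption}\label{A2}
$\mu<1$, and $1$ is not an eigenvalue of $M$.
\end{assumption}

We first identify the exact solution which the iterates approach.

\begin{theorem}\label{T1}
Under Assumptions~\ref{A1} and~\ref{A2} there are constants $\epsilon_0,C>0$ and a random vector $\gamma^*$ with the following properties. W.h.p.\ $\gamma^*$ is a fixed point of $\Phi$, and there is no other within distance $\epsilon_0$ of it. For each fixed $k$, w.h.p.\ $\|\gamma(k)-\gamma^*\|\le C\mu^{k/2}$.
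\end{theorem}

Define the crossover time and the escape time by
\[
t_c=\frac{\ln N}{\ln(\rho^2/\mu)},\qquad t_e=\frac{\ln N}{\ln\rho^2},
\]
with $t_c=\infty$ if $\rho^2\le\mu$, and $t_e=\infty$ if $\rho\le1$. Our main result is the following.

\begin{theorem}\label{T2}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and fix $s>0$.
\begin{enumerate}
\item[(a)] If $s\ln N<t_e$, then uniformly in $0\le t\le s\ln N$,
\begin{equation}\label{law}
\|\gamma(t)-\gamma^*\|^2=N^{o(1)}\left(\mu^t+\frac{\rho^{2t}}N\right).
\end{equation}
\item[(b)] If $s\ln N<t_c$, then $\|\gamma(t+1)-\gamma(t)\|^2=(1+o(1))\Delta_t$ uniformly in $0\le t\le s\ln N$.
\item[(c)] If $\rho>1$, then for every $\kappa\in(0,1)$ there is $\epsilon>0$ such that w.h.p.\ $\|\gamma(t)-\gamma^*\|\ge\epsilon$ at some time $t$ with $|t/t_e-1|\le\kappa$.
\end{enumerate}
\end{theorem}

Part (b) shows why the thermodynamic theory can remain accurate when the error is far below $1/N$. For $\rho>1$ and $t_c<s\ln N<t_e$, part (a) gives the best accuracy reached before the escape:
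\begin{equation}\label{floor}
\min_{t\le s\ln N}\|\gamma(t)-\gamma^*\|^2=N^{-\theta+o(1)},\qquad \theta=\frac{\ln(1/\mu)}{\ln(\rho^2/\mu)}<1 .
\end{equation}

The origin of $M$ is as follows. The Jacobian of $\Phi$ is the product of $A$ and ${\rm diag}f'(\gamma)$. Both have vanishing normalized trace, which is why the memory terms vanish. Near a fixed point, however, the two factors are correlated on the plane spanned by $f(\gamma)$ and $\gamma$. Their compressions to this plane are $M_A$ and $M_E$. A plane does not contribute to normalized traces, so the calculation of \cite{OC} cannot detect it. Fluctuations excite it with amplitude about $N^{-1/2}$.

\section{Convergence at fixed system size}

We now let $t\to\infty$ first.

\begin{theorem}\label{T3}
Let Assumptions~\ref{A1} and~\ref{A2} hold.
\begin{enumerate}
\item[(a)] Let $r>\sqrt\mu$ differ from the moduli of the eigenvalues of $M$. W.h.p.\ the Jacobian $A\,{\rm diag}f'(\gamma^*)$ has as many eigenvalues in $|z|>r$ as $M$, counted with multiplicity. They converge in probability to those of $M$.
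\item[(b)] If $\rho<1$, then w.h.p.\ $\gamma(t)\to\gamma^*$, and
\[
\limsup_{t\to\infty}\|\gamma(t)-\gamma^*\|^{2/t}\le\max(\mu,\rho^2)+o(1).
\]
If also $\rho^2>\mu$, the left side equals $\rho^2+o(1)$.
\item[(c)] If $\rho>1$, then w.h.p.\ $\gamma(t)$ does not converge to $\gamma^*$.
\end{enumerate}
\end{theorem}

The sequence $\Delta_t$ depends only on $h$ and $\sigma$. In contrast, ${\rm tr}M$ is an affine function of $R''$ at fixed $h$ and $\sigma$, and it is nonconstant whenever $\EE[\xi^2f'(\xi)]\ne0$.

\section{Algorithmic considerations}

Since the obstruction is confined to a plane, it can be removed by a Newton step in that plane. This is the idea of the recursive projection method \cite{SK}. Here both the plane and the Newton matrix are explicit. Run \eqref{dyn} for $k$ steps and set
\begin{equation}\label{U}
U=\left(\frac{f(\gamma(k-1))}{\tilde\sigma},\ \frac{\gamma(k)}\sigma\right)\in\RR^{N\times2},\qquad U^*=\frac1NU^\top .
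\end{equation}
Then continue from $\bar\gamma(k)=\gamma(k)$ with
\begin{equation}\label{corr}
\bar\gamma(t+1)=\Phi(\bar\gamma(t))+UM(I-M)^{-1}U^*\big[\Phi(\bar\gamma(t))-\bar\gamma(t)\big].
\end{equation}
The extra cost is $O(N)$ per iteration.

\begin{theorem}\label{T4}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $\mu<\mu'<1$. For every sufficiently large fixed $k$ there is a constant $C$ such that w.h.p.\ $\|\bar\gamma(t)-\gamma^*\|^2\le C(\mu')^t$ for all $t\ge k$.
\end{theorem}

No condition on the size of $\rho$ is needed.

\section{The cases of the SK and random orthogonal models}

In the SK model, $J$ is a Gaussian orthogonal ensemble matrix with $R(\omega)=\beta^2\omega$. The identity $\chi^2\tilde\sigma^2=q(1-\beta^2\chi^2)$ gives $\beta\chi<1$, so $G(\lambda)=\chi$ and $\lambda>2\beta$. The extreme eigenvalues converge to $\pm2\beta$, and spectral averages of functions analytic near $[-2\beta,2\beta]$ have errors of order $1/N$ in probability \cite{BY}. Hence Assumption~\ref{A1} holds w.h.p.

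\begin{theorem}\label{T5}
Consider the SK model with $h\ne0$.
\begin{enumerate}
\item[(a)] For every $\beta\in(0,1)$ and all sufficiently small $|h|$, Assumption~\ref{A2} holds and $\mu<\rho^2<1$.
\item[(b)] Let $(\beta,h)\to(1,0)$ with $\mu<1$. Then Assumption~\ref{A2} eventually holds, the leading eigenvalue of $M$ is eventually negative, and $\rho^2/\mu\to\infty$. If $\beta\ge1$, then $\rho\to\infty$. If $\beta<1$ and
\[
\frac{h^2}{4(1-\beta)^3}\to c\in[0,\infty],
\]
then $\mu\to0$ and $\rho\to c$.
\item[(c)] At $\beta=1$ and as $h\to0$, we have $\mu\sim|h|/\sqrt2$ and $\rho\sim1/(\sqrt2|h|)$.
\end{enumerate}
\end{theorem}

Near the critical point the AT line is $h^2\sim\frac43(\beta-1)^3$. The stability boundary of the algorithm is $h^2\sim4(1-\beta)^3$, on the other side of $\beta=1$. At $\beta=1$ the thermodynamic rate becomes arbitrarily fast as $h\to0$, while the exponent $\theta$ in \eqref{floor} tends to $1/3$.

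For the SK model we do not exclude that the iteration later converges to some other solution of \eqref{tapm}. The next example removes this possibility.

\begin{theorem}\label{T6}
For every $\epsilon>0$ there are a field $h$, a random orthogonal model ($D_{ii}=\pm\beta$ in suitable proportions) and a solution of \eqref{tapq} with the following properties. Assumptions~\ref{A1} and~\ref{A2} hold with $\mu<\epsilon$. Equations \eqref{tapm} have exactly one solution for every $O$. Yet w.h.p.\ the sequence \eqref{dyn} has no limit.
\end{theorem}

\section{Summary and Outlook}

Under our assumptions, two numbers describe the memory-free dynamics at large finite $N$. The rate $\mu$ of \cite{CO} applies up to the time $t_c$. After that the outlying eigenvalue of modulus $\rho$ takes over, and it can be unstable inside the AT region. A rank-two correction removes it.

Some questions remain. For $\rho^2\le\mu$ we have the exact decay at all logarithmic times, but only an upper bound on the rate as $t\to\infty$ at fixed $N$. We have not treated that limit for $\rho=1$, nor described the orbit after its escape. Our proofs use the Haar measure, and it would be interesting to know whether \eqref{law} also holds for the signed Hadamard model of \cite{CO}.

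\appendix

\section{Gaussian subspaces}

Constants $C,c>0$ do not depend on $N$. They depend on the integer $k$ of Appendix~\ref{appC} only when written $C_k,c_k$. Note that $A$, $f'$ and $f''$ are bounded, so $\Phi$ is Lipschitz uniformly in $N$.

Write $A=O^\top\Lambda O$. The vector $O\gamma(0)$ is independent of $O$. An \emph{exploration} is a measurable rule which is given $O\gamma(0)$ and performs at most $n_*=\lfloor\ln^2N\rfloor$ multiplications by $O$ or $O^\top$. Each input may depend on all earlier outputs. The first multiplication computes $\gamma(0)$.

Let $V$ be the span of the inputs of $O$ and the outputs of $O^\top$ so far. We maintain an orthogonal splitting $V=Q\oplus X$.
\begin{itemize}
\item If an input of $O$ is not in $V$, let $p$ be its normalized component orthogonal to $V$. We add $p$ to $Q$ and call $Op$ the \emph{answer}.
\item If an input of $O^\top$ is not in $OV$, let $p$ be its normalized component orthogonal to $OV$. We add the answer $O^\top p$ to $X$.
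\end{itemize}
Thus $X$ and $OQ$ have orthonormal bases of answers, and $\gamma(0)\in X$. To \emph{process} $v$ means to compute $Av$, after which $v,Av\in V$. Once $v\in V$, its projections $P_Qv$ and $P_Xv$ no longer change.

A \emph{test function} is a $C^1$ map $\phi:\RR^3\to\RR$ with $|\phi(z)|+|\nabla\phi(z)|\le C(1+|z|^2)$. Given finitely many of them, let $\mathsf d$ be the supremum of the quantities
\[
\Big|\frac1N\sum_i\phi(x_{1i},x_{2i},x_{3i})-\EE\phi(\xi_1,\xi_2,\xi_3)\Big|,\qquad
\big|\langle p,A^jp'\rangle-a_j\langle p,p'\rangle\big| .
\]
It runs over these $\phi$, over $x_1,x_2,x_3\in X$ of norm at most $1+\sigma$, over unit vectors $p,p'\in Q$, and over $j=1,2,3$. The $\xi_l$ are centered and jointly Gaussian with covariances $\langle x_l,x_{l'}\rangle$. Put $\zeta=N^{-1/2}\ln^7N$.

\begin{lemma}\label{L1}
(a) W.h.p.\ $\mathsf d\le\zeta$, and $\|x\|_\infty\le6\|x\|\ln^2N$ for all $x\in X$.

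(b) For each $\delta>0$ there is $c>0$ such that $\mathbb P(\mathsf d>\delta)\le e^{-cN}$ for large $N$, uniformly over explorations.
\end{lemma}

\pf By invariance of the Haar measure, each answer is uniform on the unit sphere of $V^\perp$ or $(OV)^\perp$, given the past. We may therefore realize the $j$th answer as
\[
o_j=\frac{(I-P_j)z_j}{\|(I-P_j)z_j\|}.
\]
Here $z_j$ is the $j$th column of an $N\times n_*$ standard Gaussian matrix $Z$, and $P_j$ is a projection of rank less than $n_*$ determined by the past. We have $\|o_j-z_j\|\le|1-\|z_j\||+2\|P_jz_j\|$.

The sum $N\sum_j\|P_jz_j\|^2$ is dominated by a chi-square variable with $n_*^2$ degrees of freedom. The function $(\sum_j(1-\|z_j\|)^2)^{1/2}$ of $Z$ is $N^{-1/2}$-Lipschitz, with mean at most $(2n_*/N)^{1/2}$. By Gaussian concentration, $\omega=(\sum_j\|o_j-z_j\|^2)^{1/2}$ satisfies
\begin{equation}\label{omega}
\mathbb P\big(\sqrt N\omega>4n_*+3u\big)\le2e^{-u^2/2},\qquad u>0.
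\end{equation}
Every vector in $X$ or $OQ$ lies within $\omega|y|$ of $Zy$, where $y\in\RR^{n_*}$ is its vector of coefficients. On each of these two spaces, passing to coefficients preserves inner products.

First replace all vectors by their counterparts $Zy$. For fixed coefficients, the averages of $\phi$ and the forms $\langle Zy,\Lambda^jZy'\rangle$ are averages of independent subexponential variables. By Bernstein's inequality, a deviation $\delta\le1$ from the mean has probability at most $2e^{-cN\delta^2}$. An $N^{-3}$-net of the coefficients has $e^{O(\ln^3N)}$ points. Outside an event of probability $e^{-cN}$ we have $|Zy|\le3\sqrt N|y|$ for all $y$, and then the averages are $O(N)$-Lipschitz in the coefficients. So for $N^{-1/2}\ln^2N\le\delta\le1$, all deviations are at most $2\delta$ outside an event of probability $Ce^{-cN\delta^2}$.

Now undo the replacement. The forms change by $O(\omega+\omega^2)$. For the test functions and $L\ge1$ we use
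\[
|\phi(z)-\phi(z')|\le CL^2|z-z'|+C|z-z'|^2+C(|z|-L)_+^2,
\]
which follows by distinguishing whether $\max(|z|,|z'|)\le2L$. The last term is itself a test function. Taking $L$ large and fixed, and using \eqref{omega}, gives (b).

For (a), w.h.p.\ $\max|Z_{ij}|\le\ln N$ and $\sqrt N\omega\le5\ln^2N$. This gives the bound on $\|x\|_\infty$. With $L=C\ln^2N$ the last term vanishes, and the error is $O(N^{-1/2}\ln^6N)$.\epf

\section{A projected orbit}

We construct an orbit which stays exactly on the sphere of radius $\sigma$ in $X$. Let $x(0)=\sigma\gamma(0)/\|\gamma(0)\|$. Given $x(t)$, process $f(x(t))$ and set
\[
x(t+1)=\sigma\frac{P_X\Phi(x(t))}{\|P_X\Phi(x(t))\|},\qquad e(t)=\Phi(x(t))-x(t+1).
\]
If the denominator vanishes, put $x(t+1)=x(t)$.

\begin{lemma}\label{L2}
Fix $s>0$. W.h.p., uniformly in $0\le t'\le t\le s\ln N$,
\begin{gather}
\|e(t)\|\le C\zeta,\qquad \|e(t)-e(t')\|\le C\zeta\|x(t)-x(t')\|,\label{defect}\\
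\|x(t)-x(t')\|\le3\sigma\mu^{t'/2},\qquad \|x(t+1)-x(t)\|^2=(1+o(1))\Delta_t.\label{xse}
\end{gather}
\end{lemma}

\pf Work on the event of Lemma~\ref{L1}(a). Let $x\neq x'$ be points of the orbit, and put $F=f(x)$, $F'=f(x')$ and $y=\|x-x'\|$. By \eqref{stein}, $f(\xi)$ is orthogonal to every centered variable jointly Gaussian with $\xi$. Hence
\[
\|P_XF\|\le\zeta,\qquad \|F\|^2=\tilde\sigma^2+O(\zeta).
\]
Write differences as integrals of derivatives along the segment from $x'$ to $x$. Apply Lemma~\ref{L1} to points of this segment and to the unit vector $(x-x')/y$, with the test functions $f'(z_1)z_2z_3$, $f(z_1)f'(z_1)z_2$ and $f'(z_1)f'(z_2)z_3^2$. Integrating the Gaussian expectations back gives
\begin{gather*}
\|P_X(F-F')\|\le\zeta y,\qquad \|F\|^2-\|F'\|^2=O(\zeta y),\\
a_2\|F-F'\|^2=\psi(y^2)+O(\zeta y^2).
\end{gather*}

Let $v,v'$ be among $F$, $F+F'$ and $(F-F')/y$. These vectors are bounded, lie in $V$ together with their images under $A$, and are within $O(\zeta)$ of $Q$. Since $a_1=0$,
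\[
\|P_QAv\|=O(\zeta),\qquad \langle P_XAv,P_XAv'\rangle=a_2\langle v,v'\rangle+O(\zeta).
\]
So $n=\|P_XAF\|$ and $n'=\|P_XAF'\|$ satisfy $n=\sigma+O(\zeta)$ and $n-n'=O(\zeta y)$. The defect at $x$ is $P_QAF+(1-\sigma/n)P_XAF$, and \eqref{defect} follows.

The squared distance between the successors of $x$ and $x'$ is therefore $\psi(y^2)+O(\zeta y^2)$. By \eqref{psi}, $\|x(t)-x(t')\|^2\le4\sigma^2(\mu+C\zeta)^{t'}$. This gives the first part of \eqref{xse}.

For bounded $u,v$ independent of $O$, the variable $\langle u,Av\rangle$ has conditional mean $\langle u,v\rangle N^{-1}{\rm tr}A$ and variance $O(1/N)$. Thus $\langle x(0),x(1)\rangle=o(1)$, and $y_t^2=\|x(t+1)-x(t)\|^2$ tends to $\Delta_t>0$ for each fixed $t$. Both $y_{t+1}^2/y_t^2$ and $\Delta_{t+1}/\Delta_t$ equal $\mu(1+O(\mu^t+\zeta))$. The sum of these errors over $t_0\le t\le s\ln N$ is $O(\mu^{t_0})+o(1)$. Letting $t_0\to\infty$ proves the second part.\epf

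Since $\Phi$ is Lipschitz, \eqref{defect} gives w.h.p.\ $\|\gamma(t)-x(t)\|\le C_k\zeta$ for $t\le k+1$, for each fixed $k$.

\section{Products of Jacobians}\label{appC}

Fix $k\ge1$ and $\epsilon>0$. Let $\mathcal B$ be the closed ball of radius $\epsilon$ around $\gamma(k)$. With $C_f=2\max(\sup|f'|,\sup|f''|)$, define
\[
\mathcal E=\big\{{\rm diag}(f'(x(k))+g):\ \|g\|\le C_f\epsilon,\ \|g\|_\infty\le C_f\big\}.
\]
Let $\hat u_1\in Q$ be the normalization of $P_Qf(x(k-1))$. Let $\hat u_2=x(k)/\sigma\in X$ and $\hat U=(\hat u_1,\hat u_2)$. The columns $u_1,u_2$ of \eqref{U} satisfy $Au_1=\sqrt{a_2}\,u_2$. By Lemma~\ref{L2} and its proof, the event
\[
\Omega_k=\big\{\|\hat u_1-u_1\|+\|\hat u_2-u_2\|\le N^{-1/3},\ \ \|\tilde\sigma\hat u_1-f(x(k))\|\le C\mu^{k/2}\big\}
\]
holds w.h.p. On this event, averaging $f'$ over a segment shows that for all $\gamma,\gamma'\in\mathcal B$,
\begin{equation}\label{secant}
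f(\gamma)-f(\gamma')=E(\gamma-\gamma')\quad\text{for some }E\in\mathcal E .
\end{equation}

From now on, explorations begin with the first $k$ steps of the projected orbit. Write $V=Q'\oplus\mathcal U\oplus X'$, where $\mathcal U$ has basis $\hat u_1,\hat u_2$, $Q'=Q\cap\hat u_1^\perp$ and $X'=X\cap\hat u_2^\perp$.

\subsection{Triangular form}

The bound $\sqrt\mu$ in the next lemma is the analogue of the spectral radius formula for a product of free centered elements \cite{HL}. The middle block comes from the dependence between our two factors.

\begin{lemma}\label{L3}
For each $\delta>0$ there is $c>0$ such that the following holds for all small $\epsilon$, all large $k$ and every exploration. On $\Omega_k$, outside an event of probability $e^{-cN}$, and for every $E\in\mathcal E$, the operator $P_VAP_VE$ on $V$ is within $\delta$ of an operator
\begin{equation}\label{tri}
\begin{pmatrix}S_1&0&0\\ \ast&M&0\\ \ast&\ast&S_3\end{pmatrix},\qquad \|S_1\|,\|S_3\|\le\sqrt\mu,\quad \|\ast\|\le C .
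\end{equation}
The constant $C$ does not depend on $\delta$.
\end{lemma}

\pf Below, $\approx$ denotes an error which is small when $\mathsf d$, $\epsilon$ and $\mu^k$ are small. For a unit vector $x\in X$,
\[
\|{\rm diag}(g)x\|\le LC_f\epsilon+C_f\|(|x|-L)_+\| .
\]
Choose $L$ large in terms of $\delta$, and include $(|z_1|-L)_+^2$ among the test functions. The right side is then small. The same holds with $\hat u_1$ in place of $x$, because $|f(y)|\le|y|+1/\chi$. So on $\mathcal U\oplus X'$ we may replace $E$ by ${\rm diag}f'(x(k))$. We may also replace $\hat u_1$ by $f(x(k))/\tilde\sigma$.

The Gaussian variables attached to vectors in $X'$ are independent of the one attached to $x(k)$. For unit $x,x'\in X'$, \eqref{stein} therefore gives
\[
\langle x,Ex'\rangle\approx0,\qquad \langle x,E\hat u_i\rangle\approx0,\qquad \|Ex\|^2\approx\mu/a_2 .
\]
Also $\hat U^*E\hat U\approx M_E$.

Next, $\hat u_2\approx A\hat u_1/\sqrt{a_2}$ with $\hat u_1\in Q$. For unit $p,p'\in Q'$ this gives
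\[
\langle p,Ap'\rangle\approx0,\qquad \langle p,A\hat u_i\rangle\approx0,\qquad \|Ap\|^2\approx a_2,
\]
and $\hat U^*A\hat U\approx M_A$. The compressions of $A$ and $E$ to $V$ are thus close to
\[
\begin{pmatrix}0&0&A_1^\top\\ 0&M_A&\ast\\ A_1&\ast&\ast\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}\ast&\ast&E_1\\ \ast&M_E&0\\ E_1^\top&0&0\end{pmatrix},
\]
with $\|A_1\|^2\le a_2$ and $\|E_1\|^2\le\mu/a_2$. Their product has the form \eqref{tri}. The test functions and the required bound on $\mathsf d$ depend only on $\delta$, so Lemma~\ref{L1}(b) finishes the proof.\epf

Let $B$ be either $0$ or $M(I-M)^{-1}$, and define
\[
T=AE+UBU^*(AE-I),\qquad M_B=M+B(M-I).
\]
Thus $M_B$ is $M$ in the first case and $0$ in the second. Let $\varrho_B$ be the larger of $\sqrt\mu$ and the spectral radius of $M_B$. Define $\hat T$ like $T$, with $\hat U$ in place of $U$.

Call $w$ \emph{covered} if $w,Ew,AEw\in V$. On covered vectors, $\hat T$ acts as \eqref{tri} with $M_B$ in place of $M$, up to an error $C\delta$. For $\delta$ small in terms of $r$, this has two consequences.

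\emph{Norm bound.} If $r>\varrho_B$, there is a norm $\|\cdot\|_r$ on $V$ such that, for covered $w$,
\begin{equation}\label{contract}
\|\hat Tw\|_r\le r\|w\|_r .
\end{equation}

\emph{Invariant cone.} If $\sqrt\mu<r<\rho$, there are seminorms $\alpha,\alpha'$ on $V$ such that, for covered $w$,
\begin{equation}\label{cone}
\alpha(w)\ge\alpha'(w)\quad\Longrightarrow\quad \alpha(AEw)\ge\max\{\alpha'(AEw),\,r\alpha(w)\}.
\end{equation}
Moreover, $\alpha'(\hat Un_+)=0$ for a fixed unit vector $n_+\in\RR^2$.

The norms $\|\cdot\|_r$ and $\alpha+\alpha'$ do not depend on $E$. They are equivalent to $\|\cdot\|$, with constants depending only on $r$.

To prove \eqref{contract}, choose a norm on $\RR^2$ in which $M_B$ has norm less than $r$. Add the norms of the three components of $w$ with weights $1,\tau,\tau^2$. The blocks below the diagonal and the error then have total norm $\kappa=O(\tau+\delta\tau^{-2})$. Choose $\tau$ small, and then $\delta$.

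For \eqref{cone}, write $\RR^2=W_+\oplus W_-$, where $W_+$ is the spectral subspace of the eigenvalues of modulus $\rho$. Choose $r<r_-<r_+<\rho$ and norms such that $M$ expands $W_+$ by at least $r_+$ and has norm at most $r_-$ on $W_-$. Use the same weights. Let $\alpha$ be the $W_+$ term, let $\alpha'$ be the sum of the others, and take $n_+\in W_+$. If $\alpha(w)\ge\alpha'(w)$, then
\[
\alpha(AEw)\ge(r_+-2\kappa)\alpha(w),\qquad \alpha'(AEw)\le(r_-+2\kappa)\alpha(w).
\]
It suffices to take $4\kappa\le r_+-r_-$.

\subsection{A bound for all products}

\begin{lemma}\label{L4}
Let $r>\varrho_B$. There is $C_r$ such that, for all small $\epsilon$ and all large $k$, w.h.p.
\begin{equation}\label{prod}
\|T_n\cdots T_1\|\le C_rr^n\quad\text{for all $n$ and all }E_1,\dots,E_n\in\mathcal E .
\end{equation}
Given $n_0$ and $\delta'>0$, for smaller $\epsilon$ and larger $k$ we also have w.h.p.\ $\|U^*T^nU-M_B^n\|\le\delta'$ for all $n\le n_0$ and $E\in\mathcal E$.
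\end{lemma}

\pf Pick $r_0\in(\varrho_B,r)$. By \eqref{contract}, any chain $w_j=\hat T_jw_{j-1}$ of covered vectors satisfies $\|w_\ell\|\le C_0r_0^\ell\|w_0\|$, with $C_0$ independent of $\ell$. Fix $\ell$ with $4C_0r_0^\ell\le r^\ell$.

First fix deterministic admissible $g_1,\dots,g_\ell$, and let $\Pi=\hat T_\ell\cdots\hat T_1$. For each of the $N$ unit coordinate vectors $v$, consider the following exploration. It computes $w_0=(\Pi^\top\Pi)^nv$ with $n=\lceil\ln N\rceil$, and then processes $w_{j-1}$ and $E_jw_{j-1}$ for $j\le\ell$. This takes $O(\ln N)$ steps.

Suppose $\Pi\ne0$. One of the $v$ has overlap at least $N^{-1/2}$ in absolute value with a top right singular vector of $\Pi$. For this $v$ put $m_j=\langle v,(\Pi^\top\Pi)^jv\rangle$. The ratios $m_{j+1}/m_j$ are nondecreasing, so
\[
\frac{\|\Pi w_0\|^2}{\|w_0\|^2}=\frac{m_{2n+1}}{m_{2n}}\ge m_{2n+1}^{1/(2n+1)}\ge N^{-1/(2n+1)}\|\Pi\|^2\ge\tfrac14\|\Pi\|^2 .
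\]
Hence $\|\Pi\|\le r^\ell/2$ on $\Omega_k$, outside an event of probability $Ne^{-cN}$. The constant $c$ does not depend on $\epsilon$ or $k$.

For general $g_j$, round each entry toward zero to a multiple of $\iota$. Choose $\iota$, in terms of $r$ and $\ell$ only, so that this changes $\Pi$ by at most $r^\ell/4$. A rounded vector has at most $(C_f\epsilon/\iota)^2N$ nonzero entries, each with at most $2C_f/\iota$ values. For small $\epsilon$ there are therefore at most $e^{cN/2}$ rounded $\ell$-tuples, and a union bound applies. The event $\Omega_k$ is the same for all of them.

Replacing $\hat U$ by $U$ changes $\Pi$ by $o(1)$. So w.h.p.\ every product of $\ell$ matrices $T_j$ has norm at most $r^\ell$, which gives \eqref{prod}.

For the last claim use the same union bound, with chains starting at $\hat u_1$ and $\hat u_2$, and with $\delta,\iota$ small in terms of $n_0,\delta'$. The $n$th power of the triangular operator has middle block $M_B^n$.\epf

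\section{Proofs of Theorems~\ref{T1}, \ref{T3} and \ref{T4}}

\subsection{Theorems~\ref{T1} and \ref{T4}}

Take $B=M(I-M)^{-1}$, $K=UBU^*$ and $r\in(\sqrt\mu,1)$. Since $U^*U\to I$ and $I+B=(I-M)^{-1}$, the matrix $I+K$ is invertible w.h.p. So \eqref{corr} has the same fixed points as $\Phi$.

The first increment of \eqref{corr} is at most $C\mu^{k/2}$, by Lemma~\ref{L2}. While the orbit stays in $\mathcal B$, \eqref{secant} and \eqref{prod} bound the increment $n$ steps later by $CC_r\mu^{k/2}r^n$. For large $k$ these bounds sum to less than $\epsilon/2$. By induction the orbit stays in $\mathcal B$. It converges at rate $r$ to a fixed point within $O(\mu^{k/2})$ of $\gamma(k)$.

From $I-T=(I+K)(I-AE)$ and \eqref{prod} we get $\|(I-AE)^{-1}\|\le C$ for all $E\in\mathcal E$. Therefore
\begin{equation}\label{inv}
\|\gamma-\gamma'\|\le C\big\|(\Phi(\gamma)-\gamma)-(\Phi(\gamma')-\gamma')\big\|,\qquad \gamma,\gamma'\in\mathcal B .
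\end{equation}
In particular $\mathcal B$ contains only one fixed point.

Define $\gamma^*$ by one choice of $r$, $\epsilon$ and a large $k=k_1$. For $k>k_1$ the resulting fixed point lies within $O(\mu^{k_1/2})$ of $\gamma(k_1)$, by \eqref{xse}. So it equals $\gamma^*$ w.h.p. This proves Theorem~\ref{T1}, after enlarging $C$ to cover $k<k_1$. For any other $r$ and $\epsilon$, w.h.p.\ $\gamma^*\in\mathcal B$ once $k$ is large, so it is again the limit. Taking $r^2=\mu'$ proves Theorem~\ref{T4}.

\subsection{Theorem~\ref{T3}}

(a) Keep this $B$, and take $E={\rm diag}f'(\gamma^*)$. Apply Lemma~\ref{L4} with a rate between $\sqrt\mu$ and $r$. Then $zI-T$ is invertible for $|z|\ge r$, and
\[
(I+K)(zI-AE)=zI-T+(z-1)K .
\]
So the eigenvalues of $AE$ in this region are the zeros, with multiplicity, of
\[
\det\big[I+(z-1)BU^*(zI-T)^{-1}U\big].
\]
Expand the resolvent in powers of $1/z$. The terms with $n>n_0$ are controlled by \eqref{prod}. The others are controlled by the last claim of Lemma~\ref{L4}, with $M_B=0$. Choosing $n_0$, then $\delta'$, then $\epsilon$ and $k$, we make the determinant as close as we wish to
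\[
\det\Big[I+\frac{z-1}zB\Big]=\frac{\det(I-M/z)}{\det(I-M)},
\]
uniformly on $|z|\ge r$. Rouch\'e's theorem in the variable $1/z$ gives (a).

(b), (c) If $\rho<1$, repeat the increment argument with $B=0$ and any $r\in(\max(\sqrt\mu,\rho),1)$. This gives the convergence and the upper bound in (b).

For the remaining claims fix $N$ and $J$. Consider a fixed point whose Jacobian has spectral radius greater than some $r\in(0,1]$. Let $W$ be the spectral subspace of the eigenvalues of largest modulus. The construction used for \eqref{cone} gives an invariant cone around $W$, valid in a small ball around the fixed point. Two orbits which stay in that ball, and initially differ by a nonzero vector of $W$, are at distance at least $cr^t$ at time $t$.

Consider the points whose orbits stay in the ball and approach the fixed point like $o(r^t)$. This set meets each translate of $W$ at most once, so it is Lebesgue null. Its iterated preimages under $\Phi$ are null too, because the Jacobian determinant $\det A\prod_if'(\gamma_i)$ is nonzero almost everywhere.

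There are only countably many isolated fixed points, and $\gamma(0)$ has a density given $J$. Together with (a), this shows that if $\rho>\sqrt\mu$, $r<\rho$ and $r\le1$, then w.h.p.\ $\|\gamma(t)-\gamma^*\|$ is not $o(r^t)$. Letting $r\uparrow\rho$ completes (b), and $r=1$ gives (c).

\section{Proof of Theorem~\ref{T2}}

Write $w(t)=\gamma(t+1)-\gamma(t)$ and $\hat w(t)=x(t+1)-x(t)$. We always have $\|w(t)\|\le C\|\gamma(t)-\gamma^*\|$. By \eqref{inv}, the reverse inequality holds up to a constant when $\gamma(t)\in\mathcal B$.

\subsection{Upper bound}

Let $s\ln N<t_e$, and choose $r>\max(\sqrt\mu,\rho)$ with $s\ln r^2<1$. Take $\epsilon$ and $k$ as in Lemma~\ref{L4} with $B=0$, and with $4\sigma\mu^{k/2}\le\epsilon/4$. Then $\|x(t)-\gamma(k)\|\le\epsilon/4$ for $k\le t\le s\ln N$.

Let $d(t)=\gamma(t)-x(t)$. While $\gamma(t)\in\mathcal B$, we have $d(t+1)=AEd(t)+e(t)$ for some $E\in\mathcal E$. By \eqref{defect} and \eqref{prod},
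\[
\|d(t)\|\le C_k\,t\,\zeta\max(1,r)^t=o(1).
\]
By induction, w.h.p.
\begin{equation}\label{stay}
\|\gamma(t)-\gamma(k)\|\le\epsilon/2\qquad\text{for }k\le t\le s\ln N .
\end{equation}

Let $E_t$ and $\hat E_t$ be the matrices in \eqref{secant} for the pairs $\gamma(t),\gamma(t-1)$ and $x(t),x(t-1)$. Then
\begin{align*}
w(t)-\hat w(t)={}&AE_t\,[w(t-1)-\hat w(t-1)]\\
&+A(E_t-\hat E_t)\hat w(t-1)+e(t)-e(t-1).
\end{align*}
The second line has norm at most
\[
C\big(\|d(t)\|+\|d(t-1)\|\big)\|\hat w(t-1)\|_\infty+C\zeta\|\hat w(t-1)\|\le N^{-1/2}(\ln N)^Cr^t .
\]
Here we used $\hat w(t-1)\in X$, Lemmas~\ref{L1}(a) and~\ref{L2}, and $\max(1,r)\sqrt\mu\le r$. A second application of \eqref{prod} gives
\begin{equation}\label{upper}
\|w(t)\|=(1+o(1))\sqrt{\Delta_t}+O\big(N^{-1/2}(\ln N)^Cr^t\big),\qquad t\le s\ln N .
\end{equation}
Since $r$ may be arbitrarily close to $\max(\sqrt\mu,\rho)$, this proves part (b) and the upper bound in \eqref{law}. If $\rho^2\le\mu$, it proves all of \eqref{law}.

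\subsection{Steering the initial condition}

The lower bound needs a perturbation of $\gamma(0)$ which reaches the cone \eqref{cone}. We write $\partial$ for the Jacobian matrix.

\begin{lemma}\label{L5}
Fix $k$, $n_+\in\RR^2$ and $\delta>0$. There is a smooth map $v:\RR^N\to\RR^N$, depending on $O$, with $\|v\|_\infty$ and $\|\partial v\|$ bounded uniformly in $N$ and $O$, such that w.h.p.
\[
\|\partial\Phi^k(\gamma(0))\,v(\gamma(0))-Un_+\|\le\delta .
\]
Computing $v$ takes a bounded number of multiplications by $O$ and $O^\top$.
\end{lemma}

\pf Call a vector \emph{elementary} if it is obtained from $\gamma(0)$ by a fixed number of the following operations: a fixed Lipschitz function applied entrywise to earlier vectors, or multiplication by $O$, by $O^\top$, or by a fixed bounded function of $\Lambda$. Call a random vector $u$ \emph{spread} if for each $\delta'>0$ there is $\kappa>0$ such that, w.h.p., the restriction of $u$ to any $\kappa N$ coordinates has norm at most $\delta'$.

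We claim that elementary vectors are spread. Gaussian vectors are spread. The property is preserved by entrywise Lipschitz maps, bounded diagonal matrices and linear combinations with bounded coefficients.

To handle $O$ and $O^\top$, add a fresh $\mathcal N(0,\iota^2I)$ vector to each of their inputs, a device taken from \cite{BMN}. W.h.p.\ each input then has a component of norm at least $\iota/2$ orthogonal to the subspace already known. Each answer is within $o(1)$ of a Gaussian vector, by \eqref{omega}. By induction, the normalized components and the outputs are bounded linear combinations of spread vectors. The perturbed vectors are within $C\iota$ of the original ones, with $C$ independent of $\iota$. Letting $\iota\to0$ proves the claim.

We now work backwards from the elementary vector $v_k=Un_+$. Given an elementary $v_{t+1}$, put
\[
p=A(A^2+\iota I)^{-1}v_{t+1},\qquad v_t=\frac{f'(\gamma(t))}{f'(\gamma(t))^2+\iota'}\,L\tanh(p/L).
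\]
Both vectors are elementary. The vector $Ov_{t+1}$ is spread, and the limiting spectral distribution of $\Lambda$ has no atom at zero. So $\|Ap-v_{t+1}\|$ is small for small $\iota$. Since $p$ is spread, $\|L\tanh(p/L)-p\|$ is small for large $L$. Finally, $\gamma(t)$ has a Gaussian limiting empirical distribution and $f'$ has only two zeros. So $L\|\iota'/(f'(\gamma(t))^2+\iota')\|$ is small for small $\iota'$.

Thus $\|\partial\Phi(\gamma(t))v_t-v_{t+1}\|$ is w.h.p.\ below any prescribed tolerance. Take $v=v_0$, viewed as a function of $\gamma(0)$.\epf

\subsection{Lower bound}

\begin{lemma}\label{L6}
Let $\sqrt\mu<r<\rho$, let $\epsilon$ be small and $k$ large. For any deterministic $t=O(\ln N)$ with $t\ge k$, the event
\[
\mathcal F=\Big\{\max_{k\le t'\le t}\|\gamma(t')-\gamma(k)\|\le\frac\epsilon2,\quad \|w(t)\|\le\frac{r^t}{\sqrt N\ln^2N}\Big\}
\]
has probability tending to zero.
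\end{lemma}

\pf Take $n_+$ from \eqref{cone}. Take $v$ from Lemma~\ref{L5}, with $\delta$ so small that every vector of $V$ within $2\delta$ of $\hat Un_+$ satisfies $\alpha\ge\alpha'$ and has norm at least $1/2$. Fix $n$ and put $\vartheta=1/(\sqrt N\ln N)$. For $1\le j\le n$, let $\gamma^j(\cdot)$ be the orbit of $\Phi$ started at
\[
\gamma^j(0)=\gamma(0)+j\vartheta\,v(\gamma(0)).
\]

For fixed $O$ and large $N$ this change of variables is a diffeomorphism. By Gaussian integration by parts, the relative entropy of the law of $\gamma^j(0)$ with respect to that of $\gamma(0)$ equals
\[
\EE\Big[\frac{j^2\vartheta^2|v|^2}{2\sigma^2}+j\vartheta\,{\rm tr}\,\partial v-\ln\det(I+j\vartheta\,\partial v)\Big]=O(N\vartheta^2)\to0 .
\]
Let $\mathcal F_j$ be the event $\mathcal F$ for the $j$th orbit. Pinsker's inequality gives $\mathbb P(\mathcal F_j)=\mathbb P(\mathcal F)+o(1)$.

The shifts have Euclidean length $O(1/\ln N)$. The map $\partial\Phi^k$ is Lipschitz from the Euclidean norm to the operator norm, uniformly in $N$. So for $i\ne j$, w.h.p.
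\[
\Big\|\frac{\gamma^j(k)-\gamma^i(k)}{(j-i)\vartheta}-\hat Un_+\Big\|\le2\delta .
\]

A single exploration can compute $v$ and process all $\gamma^j(t')$ and $f(\gamma^j(t'))$ with $t'\le t$. Differences of these orbits are then covered. On $\mathcal F_i\cap\mathcal F_j$ both orbits stay in $\mathcal B$ from time $k$ to time $t$. Outside an event of vanishing probability, \eqref{secant} and \eqref{cone} then give
\[
\|\gamma^j(t)-\gamma^i(t)\|\ge c_k\vartheta r^t .
\]
But \eqref{inv} bounds the same distance by $C\vartheta r^t/\ln N$. So w.h.p.\ at most one $\mathcal F_j$ occurs, and $n\,\mathbb P(\mathcal F)\le1+o(1)$. Since $n$ is arbitrary, the lemma follows.\epf

Now let $\rho^2>\mu$ and $s\ln N<t_e$. By \eqref{stay} and Lemma~\ref{L6}, w.h.p.
\[
\|w(t)\|\ge\frac{r^t}{\sqrt N\ln^2N}
\]
at the times $t=\lfloor js\ln N/n\rfloor$, $1\le j\le n$. Since $\|w(t+1)\|\le C\|w(t)\|$, the bound extends to all $t\le s\ln N$ with a loss of $N^{-C/n}$. Letting $n\to\infty$ and $r\uparrow\rho$ gives
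\[
\|w(t)\|^2\ge N^{-1-o(1)}\rho^{2t}.
\]
For $t\le(1-\kappa)t_c$, part (b) gives $\|w(t)\|^2\ge c\mu^t$. For later times $\mu^t\le N^{\kappa-1}\rho^{2t}$. As $\kappa>0$ is arbitrary, this completes the proof of \eqref{law}.

For part (c), take $t=\lfloor(1+\kappa)t_e\rfloor$ and choose $r<\rho$ with $r^t\ge N^{1/2+c}$. The second condition in $\mathcal F$ then follows from the first, since $\Phi(\gamma)-\gamma$ is bounded on $\mathcal B$. So w.h.p.\ the orbit leaves the ball of radius $\epsilon/2$ around $\gamma(k)$ by time $t$. By \eqref{stay}, for small $\epsilon$ and large $k$ it does not do so before $(1-\kappa)t_e$. At the exit time its distance from $\gamma^*$ is at least $\epsilon/2-C\mu^{k/2}\ge\epsilon/4$.

\section{Proofs of Theorems~\ref{T5} and \ref{T6}}

By symmetry let $h>0$. Write $\xi=\sigma u$ with $u$ standard Gaussian, and let $\sigma\to0$ with $h=O(\sigma)$. We have $f'(\xi)=(q-\tanh^2(h+\xi))/\chi$. Taylor expansion gives $q\sim h^2+\sigma^2$, $\EE f(\xi)\sim h$ and, in every $L^p$ with $p<\infty$,
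\begin{align*}
f'(\xi)&=-2h\sigma u-\sigma^2(u^2-1)+O(\sigma^4),\\
f(\xi)-\EE f(\xi)&=-h\sigma^2(u^2-1)-\tfrac13\sigma^3(u^3-3u)+O(\sigma^5).
\end{align*}
Hence
\begin{equation}\label{small}
\tilde\sigma^2\sim h^2+\tfrac23\sigma^6,\qquad \mu\sim a_2(4h^2\sigma^2+2\sigma^4).
\end{equation}
Also $f(\xi)/\tilde\sigma$ is bounded in $L^4$, so the entries of $M_E$ are $O(\sigma^2)$. Its lower right entry is asymptotic to $-2\sigma^2$. With $b=a_3/a_2$ we obtain
\begin{equation}\label{trdet}
{\rm tr}M=-(2+o(1))\,b\,\sigma^2+O(\sqrt{a_2}\,\sigma^2),\qquad \det M=O(a_2\sigma^4).
\end{equation}

\subsection{The SK model}

Here $\sigma^2=\beta^2q$, and $b=3a_2+a_2^2$ by \eqref{moments}. Suppose $(\beta,h)\to(\beta_0,0)$ with $0<\beta_0\le1$. Then $q\to0$, because $\EE\tanh^2(\beta_0\sqrt q\,u)<q$ for $q>0$. The relation $q\sim h^2+\sigma^2$ gives $h=O(\sigma)$, so the expansions apply.

(a) For fixed $\beta<1$ we have $a_2\to\beta^2/(1-\beta^2)$, $\sigma\sim\sqrt{a_2}\,h$ and $f(\xi)/\tilde\sigma\to1$. Therefore
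\[
\sigma^{-2}M_E\to\begin{pmatrix}0&-2/\sqrt{a_2}\\-2/\sqrt{a_2}&-2\end{pmatrix}.
\]
The limit of $\sigma^{-2}M$ has trace $-4-2b$ and determinant $4$. So
\[
\rho/\sigma^2\to2+b+\sqrt{b^2+4b},\qquad \mu/\sigma^4\to4+2a_2 .
\]
Both $\rho$ and $\mu$ tend to zero, and $(2+b)^2\ge4+12a_2$. This proves (a).

(b) Now $1/a_2\sim2(1-\beta\chi)=2(1-\beta+\beta q)\to0$. Since $\tilde\sigma^2=\sigma^2/a_2$, \eqref{small} gives $h=o(\sigma)$ and $\mu\sim2a_2\sigma^4$. By \eqref{trdet}, one eigenvalue of $M$ is asymptotic to $-2a_2^2\sigma^2$, and the other is $O(\sigma^2/a_2)$. So eventually neither equals $1$, and
\begin{equation}\label{rhosk}
\frac{\rho^2}\mu\sim2a_2^3,\qquad \rho\sim2a_2^2\sigma^2\sim\frac q{2(1-\beta+\beta q)^2}.
\end{equation}
If $\beta\ge1$, then $0<1-\beta+\beta q\le\beta q$, and $\rho\to\infty$.

If $\beta\le1$, then $a_2=O(1/q)$. So $a_2\sigma^4\to0$ and $\mu\to0$. It follows that $\sigma^6=o(\tilde\sigma^2)$ and $\sigma^2\sim a_2h^2$. Thus
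\[
\rho\sim\frac{h^2}{4(1-\beta+\beta q)^3}.
\]
Let $\beta<1$. Along a subsequence on which $\rho$ is bounded, \eqref{rhosk} forces $q=o(1-\beta)$, so $\rho\to c$. Along a subsequence on which $\rho\to\infty$, the last display gives $c=\infty$. This proves (b).

(c) At $\beta=1$ we have $a_2\sim1/(2q)$. Hence $h^2\sim2q^2$, $\mu\sim q$ and $\rho\sim1/(2q)$.

\subsection{The random orthogonal model}

Let $h>0$ be small and put $\sigma=3h$. Define $q=\EE\tanh^2(h+\xi)$, $\chi=1-q$ and $a_2=\sigma^2/\EE f(\xi)^2$. As $h\to0$, we have $q\sim10h^2$ and $a_2\to9$.

Put $L=1/(12h^2)$. Let the variable $a$ equal $L$ with probability $a_2/(L^2+a_2)$, and $-a_2/L$ otherwise. Then $a>-1$ for small $h$, and
\[
\EE a=0,\qquad \EE a^2=a_2,\qquad b=L-a_2/L .
\]
Let $\nu$ be the law of $\lambda-1/(\chi(1+a))$, with $\lambda$ chosen so that its two atoms are $\pm\beta$. Let $D$ have these eigenvalues in the corresponding proportions, up to rounding.

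Then $G(\lambda)=\chi$, and $A$ has the law of $a$ as its limiting spectral distribution. By \eqref{moments} and $\EE f(\xi)^2=q/\chi^2-\sigma^2$, we get $qR'=\sigma^2$. So \eqref{tapq} and Assumption~\ref{A1} hold. By \eqref{small} and \eqref{trdet},
\[
\mu\to0,\qquad {\rm tr}M\to-\tfrac32,\qquad \det M\to0 .
\]
Hence Assumption~\ref{A2} holds and $\rho>1$ for small $h$.

The largest eigenvalue of $J-RI$ is at most $L/(\chi(1+L))$. This is less than $1$ for small $h$, because $qL\to5/6$ and $\chi\to1$. Equations \eqref{tapm} are the stationarity conditions of
\[
\sum_i\int_0^{m_i}({\rm artanh}\,y-h)\,dy-\tfrac12m^\top(J-RI)m ,
\]
which is therefore strictly convex on $[-1,1]^N$, with its minimum in the interior. So \eqref{tapm} has exactly one solution. Any limit of \eqref{dyn} must be this solution, and Theorem~\ref{T3}(c) excludes that w.h.p.

\end{document}
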